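\documentclass[a4paper,11pt]{article}
\usepackage{natbib,amsmath,amssymb,amsthm,geometry}

\newtheorem{thm}{Theorem}
\newtheorem{lm}{Lemma}[section]
\newcommand{\e}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\OO}{\mathrm{O}}
\newcommand{\oo}{\mathrm{o}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\hS}{\widehat{\Sigma}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\one}{\mathbf{1}}

\title{Sharp bounds for the inverse empirical covariance matrix\\ of Gaussian long memory processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The least-squares predictor of order $k$ is computed by inverting a $k\times k$ empirical covariance matrix. For $n$ observations of a centred Gaussian process with memory parameter $d$, Godet bounded the spectral norm error of this inverse. For a FARIMA process with $d>1/4$ her bound is $kn^{2d-1}$. We determine how far these bounds can be improved.

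First we fix the process. If it is FARIMA and $k\le n^{1-\eta}$, the error, truncated at $1$, has exact order $\sqrt{k\log(2k)/n}$ for $d<1/4$ and $\sqrt{k\log(2k)/n}+k^{1-4d}n^{2d-1}$ for $d>1/4$. In the second case the order begins by decreasing as the matrix grows. Under Godet's general assumptions we determine the memory term up to a factor $k^{\delta}$.

Then we ask for bounds that are uniform when only the innovation variance, the decay of the moving average coefficients and the absolute sum of the autoregressive coefficients are controlled. We find the minimax rate for all $k\le n^{1-2d}$. For $d\ge1/4$, no estimator improves on Godet's rates in this sense.

Finally we show that, for a FARIMA process in the range where the memory term dominates, the error is asymptotically a matrix of rank one multiplied by a Rosenblatt variable.
\end{abstract}

\section{Introduction}

Let $X_1,\ldots,X_n$ be observations of a centred stationary process with autocovariance function $\sigma$. To forecast $X_{n+1}$ from the last $k$ values, one replaces their covariance matrix by its empirical version and inverts it. When the same series serves for estimation and for prediction, the study of the forecast rests on moment bounds for the error of this inverse.

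For short memory processes, \citet{ingwei} bounded the spectral norm of that error by $kn^{-1/2}$. \citet[Theorem 1]{godet} treated Gaussian processes with $\sigma(j)\sim L(j)j^{2d-1}$. For constant $L$, and $k$ somewhat smaller than $\min(n^{1/2},n^{1-2d})$, her bounds are
\begin{equation}\label{old}
\frac{k}{\sqrt n}\quad(d<1/4),\qquad k\sqrt{\frac{\log n}{n}}\quad(d=1/4),\qquad \frac{k}{n^{1-2d}}\quad(d>1/4).
\end{equation}
Each of them is $k$ times the error of a single empirical covariance. The same rates appear in \citet[Lemma 3.2 and Remark 3.2]{icg}, whose main object is a different one, the inverse covariance matrix of the whole sample. When the spectral density is bounded, a stochastic error $\sqrt{k\log k/n}$ is familiar from the estimation of Toeplitz matrices, and minimax rates are known \citep{crz,kk}. Under long memory, \citet{iy} give deterministic approximations of inverse Toeplitz matrices, and \citet{zkw} study the precision matrix of the coordinates of a vector series. We know of no published improvement of \eqref{old} for the empirical inverse under long memory, and of no lower bound for growing $k$.

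We show that the question whether \eqref{old} can be improved has two answers. Take $d>1/4$ and $L$ constant. For a fixed process, the factor $k$ in front of $n^{2d-1}$ should be $k^{1-4d}$, up to an arbitrarily small power which is absent for FARIMA processes. This exponent is negative, so the effect of long memory fades as the dimension grows. On the other hand, suppose that the constants may depend on the autoregressive coefficients only through their absolute sum. Summability is the only property of these coefficients used in Godet's proof. Then $kn^{2d-1}$ is optimal among all estimators, and so is the restriction $k\ll n^{1-2d}$. The examples that show this have a narrow spectral peak far from the origin.

Section \ref{mom} gives the upper and lower bounds for a fixed process. Section \ref{minimax} gives the minimax rates. Section \ref{limit} identifies the limit law of the error when the memory term dominates. The technical lemmas are in the appendix.

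\paragraph{The Empirical Covariance Matrix}
We keep the definitions of \citet{godet}. Let $(K_n)$ be a non-decreasing sequence of maximal orders, $N=n-K_n+1$ and $1\le k\le K_n$. Put $\mathbf X_j(k)=(X_j,\ldots,X_{j-k+1})'$ and
\[
\Sigma=\E\,\mathbf X_j(k)\mathbf X_j(k)',\qquad
\hS=\frac1N\sum_{j=K_n}^n\mathbf X_j(k)\mathbf X_j(k)',\qquad \Delta=\hS-\Sigma .
\]
We study
\[
\Err=\Err_n(k)=\Vert\hS^{-1}-\Sigma^{-1}\Vert ,
\]
with $\Err=\infty$ if $\hS$ is singular. Here $\Vert\cdot\Vert$ is the spectral norm, and $\Vert\cdot\Vert_E$ will be the Frobenius norm. For a random matrix or number $Y$ we write $|Y|_q=(\E\Vert Y\Vert^q)^{1/q}$. The letters $c$ and $C$ denote positive constants which do not depend on $n$ or $k$. We write $a\asymp b$ for $cb\le a\le Cb$.

\paragraph{Assumptions}
Throughout, $d\in\,]0,1/2[$.
\begin{itemize}
\item[H.1] The process is centred, stationary and Gaussian, with
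\[
\e_t=\sum_{j\ge0}a_jX_{t-j},\qquad X_t=\sum_{j\ge0}b_j\e_{t-j},\qquad a_0=b_0=1,
\]
where $(\e_t)$ is a white noise of variance $\sigma_\e^2>0$. For every $\delta>0$, we have $a_j=\OO(j^{-1-d+\delta})$ and $b_j=\OO(j^{d-1+\delta})$.
\item[H.2] $\sigma(j)\sim L(j)j^{2d-1}$, where $L$ is positive and slowly varying.
\item[H.P] (Pure powers.) H.1 holds with $\delta=0$, and H.2 holds with $L$ constant.
\end{itemize}
H.1 and H.2 are the assumptions of Godet's Theorem 1. Her third assumption, that the spectral density is bounded below, follows from H.1. Every causal and invertible Gaussian FARIMA process with memory parameter $d$ satisfies H.P.

\section{Moment bounds}\label{mom}

The sign $\int$ stands for $(2\pi)^{-1}\int_{-\pi}^{\pi}\mathrm d\lambda$, and $|\lambda|$ is the distance from $\lambda$ to $2\pi\mathbb Z$. Put
\[
A(\lambda)=\sum_j a_je^{ij\lambda},\qquad f=\sigma_\e^2|A|^{-2},\qquad
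\mathbf e(\lambda)=(1,e^{i\lambda},\ldots,e^{i(k-1)\lambda})'.
\]
Then $\Sigma=\int\mathbf e\mathbf e^*f$ and $\Vert\Sigma^{-1}\Vert\le\sup(1/f)$.

Let $\Phi_m(\lambda)=\sin^2(m\lambda/2)/(m\sin^2(\lambda/2))$ be the Fej\'er kernel. For real even functions $g,h$ with Fourier coefficients $\hat g,\hat h$, define
\[
[g,h]=\frac1N\int g\,(\Phi_N*h)=\frac1N\sum_{|j|<N}\Big(1-\frac{|j|}N\Big)\hat g(j)\hat h(j),\qquad [g]=[g,g]^{1/2}.
\]
This form is positive semi-definite. On non-negative functions it increases with each argument. Moreover
\begin{equation}\label{bracket}
[g]^2\le\frac1N\int g^2,\qquad [g]\le\int|g|,\qquad [g,h]\le\frac{\sup|g|}{N}\int|h| .
\end{equation}
For $x\in\mathbb R^k$, the variance of $x'\Delta x$ is $2[\,|x'\mathbf e|^2f\,]^2$. We set
\[
\rho=\sqrt{\frac{k\log(2k)}N},\qquad v_N=[f],\qquad
\nu_\beta(s,n)=\Big(\frac1n\int_s^{2n}y^{4\beta-2}\,\mathrm dy\Big)^{1/2}\quad(1\le s\le n).
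\]
Thus $\sqrt2\,v_N$ is the standard deviation of the empirical variance. Under H.2, $v_N\asymp L(N)N^{2d-1}$ if $d>1/4$, and $v_N^2\asymp N^{-1}\sum_{j\le N}L(j)^2/j$ if $d=1/4$.

We shall use the reciprocal of the Christoffel function,
\[
\Lambda_k(\lambda)=\mathbf e(\lambda)^*\Sigma^{-1}\mathbf e(\lambda)=\sup_{x\ne0}\frac{|x^*\mathbf e(\lambda)|^2}{x^*\Sigma x}.
\]
The kernel $2\Phi_{2k}-\Phi_k$ reproduces the polynomials $x^*\mathbf e$, and its modulus at $\mu$ is at most $Ck(1+k|\mu|)^{-2}$. The Cauchy--Schwarz inequality therefore gives the classical estimate
\begin{equation}\label{christoffel}
\Lambda_k(\lambda)\le Ck^2\int_{-\pi}^{\pi}\frac{\mathrm d\mu}{(1+k|\mu|)^{4}f(\lambda+\mu)}.
\end{equation}

The first lemma shows that $\Sigma^{-1}$ damps the frequencies at which $f$ is large. This is the source of the exponent $1-4d$.

\begin{lm}\label{damp}
Let $0<\alpha\le\beta<1/2$. Assume that $M^{-1}\le\sigma_\e^2\le M$, and that $|a_j|\le Mj^{-1-\alpha}$ and $|b_j|\le Mj^{\beta-1}$ for $j\ge1$. Put $R(\lambda)=|A(\lambda)|+k^{-\alpha}$. Then
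\[
\Lambda_k(\lambda)\le CkR(\lambda)^2,\qquad
\Vert\Sigma^{-1}\mathbf e(\lambda)\Vert^2\le Ck^{1+4(\beta-\alpha)}R(\lambda)^4,
\]
where $C$ depends only on $\alpha,\beta,M$.
\end{lm}

\begin{proof}
We have $|A(\lambda+\mu)-A(\lambda)|\le\sum_j|a_j|\min(2,j|\mu|)\le C|\mu|^\alpha$. Hence
\begin{equation}\label{moderate}
R(\lambda+\mu)\le CR(\lambda)(1+k|\mu|)^\alpha,
\end{equation}
and \eqref{christoffel} gives the first bound.

Let $-\sum_{j=1}^ka_{j,k}X_{-j}$ be the projection of $X_0$ on the span of $X_{-1},\ldots,X_{-k}$. Let $\sigma_k^2\ge\sigma_\e^2$ be the variance of its error, and put $A_k(\lambda)=1+\sum_{j=1}^ka_{j,k}e^{ij\lambda}$. The vector $y=(a_{j,k}-a_j)_{1\le j\le k}$ contains the coefficients of the projection of $T=\sum_{j>k}a_jX_{-j}$ on the same span.

The bound on $b_j$ gives $|\sigma(j)|\le C(1+|j|)^{2\beta-1}$. So the terms $J<j\le2J$ of $T$ have a sum of $L^2$ norm at most $CJ^{\beta-\alpha-1/2}$. Adding these blocks, we get $y'\Sigma y\le\E T^2\le Ck^{2(\beta-\alpha)-1}$. It follows that
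\[
|A_k(\lambda)|\le|A(\lambda)|+\sum_{j>k}|a_j|+\big(\Lambda_k(\lambda)\,y'\Sigma y\big)^{1/2}\le Ck^{\beta-\alpha}R(\lambda).
\]

The orthonormal polynomial of degree $k$ for the weight $f$ has modulus $|A_k|/\sigma_k$ on the circle. The Christoffel--Darboux formula \citep[Theorem 2.2.7]{simon} thus gives
\[
|\mathbf e(\lambda+\mu)^*\Sigma^{-1}\mathbf e(\lambda)|\le\frac{2|A_k(\lambda)||A_k(\lambda+\mu)|}{\sigma_k^2|1-e^{i\mu}|}.
\]
The left side is also at most $(\Lambda_k(\lambda)\Lambda_k(\lambda+\mu))^{1/2}$. By \eqref{moderate} it is therefore bounded by
\[
Ck^{1+2(\beta-\alpha)}R(\lambda)^2(1+k|\mu|)^{\alpha-1}.
\]
We square and integrate in $\mu$. Since $2-2\alpha>1$, Parseval's identity gives the second bound.
\end{proof}

\begin{thm}\label{th1}
Assume H.1 and H.2, and that $K_n\le n^{1-\eta}$ for some $\eta>0$. Let $q\ge1$ and $\delta>0$. For $n$ large enough and all $1\le k\le K_n$:
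\begin{itemize}
\item if $d\in\,]0,1/4[$, then $|\min(1,\Err)|_q\asymp\rho$;
\item if $d\in[1/4,1/2[$, then
\begin{equation}\label{main}
c\big(\rho+k^{1-4d-\delta}v_N\big)\le|\min(1,\Err)|_q\le C\big(\rho+k^{1-4d+\delta}v_N\big).
\end{equation}
\end{itemize}
Under H.P, \eqref{main} holds with $\delta=0$. If $K_n=\oo(\sqrt n)$, all these bounds hold for $|\Err|_q$ itself.
\end{thm}

\paragraph*{Remark}
The range $K_n=\oo(\sqrt n)$ contains all the ranges of Godet's theorem. Under H.P with $d>1/4$, the order of the error is
\[
\sqrt{\frac{k\log(2k)}n}+\frac{1}{k^{4d-1}\,n^{1-2d}} .
\]
It decreases until $k\asymp(n^{4d-1}/\log n)^{1/(8d-1)}$, where it equals $n^{-2d/(8d-1)}(\log n)^{(4d-1)/(8d-1)}$. This is $\oo(n^{-1/3})$ for every such $d$, although the rate $n^{2d-1}$ for $k=1$ becomes arbitrarily slow as $d$ approaches $1/2$.

\medskip
For the upper bound we separate the frequencies at which $f$ is large. Given a symmetric Borel set $S$, write $X=Y+Z$, where $Y$ and $Z$ are independent stationary Gaussian processes with spectral densities $f1_{S^c}$ and $f1_S$. Let $\Delta^Y$ and $\Delta^Z$ be the analogues of $\Delta$ for these processes. For a matrix $P$, put $\Vert P\Vert_S=\sup_{\lambda\in S}\Vert P\mathbf e(\lambda)\Vert$.

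\begin{lm}\label{split}
Let $X$ be centred, stationary and Gaussian with $f\ge c_0>0$, and let $k\le N$. Assume that $\kappa=\Lambda_kf1_{S^c}$ is bounded by $\bar\kappa$. For $P,Q\in\{\Sigma^{-1/2},\Sigma^{-1}\}$,
\begin{align}
|P(\Delta-\Delta^Z)Q|_q&\le Cw+C(\Vert P\Vert_S+\Vert Q\Vert_S)\Big(\frac{\bar\kappa}N\int f1_S\Big)^{1/2},\label{split1}\\
|P\Delta^ZQ|_q&\le C\Vert P\Vert_S\Vert Q\Vert_S\,[f1_S].\label{split2}
\end{align}
Here $w$ may be either of the following:
\begin{itemize}
\item[(a)] $\sqrt{\bar\kappa\log(2k)/N}$, provided that $\bar\kappa\log^3(2N)\le N$;
\item[(b)] $\sqrt{\kappa_r/N}+\kappa_r/N$, where $r\ge1$ is an integer and $\kappa_r=(\int\kappa^{r+1})^{1/r}$.
\end{itemize}
The constants depend only on $c_0$, $q$ and, in case (b), $r$.
\end{lm}

\begin{proof}
This is proved in Section \ref{proofsplit}.
\end{proof}

For the lower bound we use two elementary facts. Let $\Gamma$ be positive definite, $x\in\mathbb C^k\setminus\{0\}$ and $y=\Sigma x$. Then $y^*\Gamma^{-1}y\ge2x^*\Sigma x-x^*\Gamma x$ and $y^*\Sigma^{-1}y=x^*\Sigma x$. Hence
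\begin{equation}\label{convex}
\Vert\Gamma^{-1}-\Sigma^{-1}\Vert\ge\frac{x^*(\Sigma-\Gamma)x}{\Vert\Sigma x\Vert^2}.
\end{equation}
Next, a centred quadratic form $\xi$ in centred Gaussian variables satisfies $\E\xi^4\le15|\xi|_2^4$. By H\"older's inequality, $\E\xi_+=\E|\xi|/2\ge|\xi|_2/8$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{anti}
\PP\big(\xi\ge|\xi|_2/16\big)\ge p_0:=1/256 .
\end{equation}
We also fix a smooth even function $\varphi\not\equiv0$, supported in $\{1\le|y|\le2\}$, with $0\le\varphi\le1$.

\begin{proof}[Proof of Theorem \ref{th1}]
Take $\alpha=d-\tau$ and $\beta=d+\tau$, where $\tau>0$ is small in terms of $d,\eta,\delta$. Under H.P take $\tau=0$. We write $k^{a\pm}$ for $k^{a\pm C\tau}$, with $C$ depending only on $d$. There are three steps:
\begin{enumerate}
\item we prove the upper bounds;
\item we prove the lower bound $c\rho$;
\item we prove the lower bound for the memory term.
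\end{enumerate}

\paragraph*{First step}
Let $S=\{f>k^{2\alpha}\}=\{f>J^{2\beta}\}$, where $J=k^{\alpha/\beta}$. On $S$ we have $R\le Ck^{-\alpha}$, and outside $S$ we have $R\le C|A|$. Lemmas \ref{damp} and \ref{level} allow us to take $\bar\kappa=Ck$, and give
\[
\Vert\Sigma^{-1/2}\Vert_S\le Ck^{1/2-d+},\qquad
\Vert\Sigma^{-1}\Vert_S\le Ck^{1/2-2d+},\qquad
\int f1_S\le Ck^{2d-1+}.
\]
Put $\zeta=k^{1-2d}[f1_S]$ and $W=\Sigma^{-1/2}\Delta\Sigma^{-1/2}$. Lemma \ref{split}(a) yields, for every $q$,
\begin{gather}
|W|_q\le Ck^{0+}(\rho+\zeta),\qquad
|\Sigma^{-1}\Delta\Sigma^{-1/2}|_q\le Ck^{0+}(\rho+k^{-d}\zeta),\label{lin1}\\
|\Sigma^{-1}(\Delta-\Delta^Z)\Sigma^{-1}|_q\le C\rho,\qquad
|\Sigma^{-1}\Delta^Z\Sigma^{-1}|_q\le Ck^{-2d+}\zeta.\label{lin2}
\end{gather}
No power of $k$ is lost in the first bound of \eqref{lin2}, because the last term of \eqref{split1} is then at most $Ck^{-d+}\sqrt{k/N}$.

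By Lemma \ref{level}, $[f1_S]\le C\nu_\beta(J,N)\le C(JN)^{\beta-1/2}$, so that $\zeta\le CN^{0+}(k/N)^{1/2-d}$. Since $k\le n^{1-\eta}$ and $\tau$ is small, all the products $k^{0+}\rho$ and $k^{0+}\zeta$ that occur here are $\OO(N^{-c})$. In particular, the complement of the event $\mathcal A=\{\Vert W\Vert\le1/2\}$ has probability $\OO(N^{-p})$ for every $p$.

On $\mathcal A$ we have
\begin{equation}\label{resolvent}
\hS^{-1}-\Sigma^{-1}=-\Sigma^{-1}\Delta\Sigma^{-1}+\Theta,\qquad
\Theta=\Sigma^{-1}\Delta\Sigma^{-1/2}(I+W)^{-1}\Sigma^{-1/2}\Delta\Sigma^{-1}.
\end{equation}
By \eqref{lin1},
\begin{equation}\label{rest}
|\Theta1_{\mathcal A}|_q\le Ck^{0+}(\rho^2+k^{-2d}\zeta^2)\le CN^{-c}\big(\rho+k^{1-4d}[f1_S]\big).
\end{equation}
We conclude that
\begin{equation}\label{upper}
|\Err1_{\mathcal A}|_q+|\min(1,\Err)|_q\le C\big(\rho+k^{1-4d+}[f1_S]\big).
\end{equation}
For $d\ge1/4$ we use $[f1_S]\le v_N$. For $d<1/4$ we use $[f1_S]\le CJ^{2\beta-1/2}N^{-1/2}$, and the last term of \eqref{upper} is at most $Ck^{-2d+}\sqrt{k/N}\le C\rho$.

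If $K_n=\oo(\sqrt n)$, then under H.1 we have $|\hS^{-1}|_{2q}=\OO(k^{2+\theta})$ for every $\theta>0$. This is Lemma 2.1 of \citet{godet}, which follows Lemma 1 of \citet{ingwei}. The Cauchy--Schwarz inequality then gives $|\Err1_{\mathcal A^c}|_q=\OO(N^{-1})$, and the truncation can be removed.

\paragraph*{Second step}
If $k$ is less than a constant $k_0$, apply \eqref{convex} and \eqref{anti} with $\Gamma=\hS$ and $x=(1,0,\ldots,0)'$. Since $v_N\ge\sigma(0)N^{-1/2}$, we get $\PP(\Err\ge c\rho)\ge p_0$.

For $k\ge k_0$ we change the measure. Narrow perturbations of a spectral density are used for lower bounds by \citet{crz}. Since $A$ is continuous and not identically zero, $f$ is bounded on some closed interval $I\subset\,]0,\pi[$. Choose $p\ge ck$ points $\lambda_1,\ldots,\lambda_p$ in the middle third of $I$, at distance at least $5/k$ from each other. For a small constant $\theta>0$, put
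\begin{equation}\label{dips}
u_i(\lambda)=\theta\rho\,\varphi\big(k(|\lambda|-\lambda_i)\big),\qquad f_i=fe^{-u_i},\qquad h_i=f-f_i .
\end{equation}
Then $0\le h_i\le C\theta\rho$. The supports of the $h_i$ have measure $\OO(1/k)$ and lie at distance at least $1/k$ from each other. Let $\PP_i$ be the law of $(X_1,\ldots,X_n)$ under $f_i$. Let $\Sigma_i$ be the corresponding $k\times k$ covariance matrix, and let $\bar\PP=p^{-1}\sum_i\PP_i$.

We claim that, for $\theta$ small and $k_0$ large, the total variation distance satisfies
\begin{equation}\label{tv}
\mathrm{TV}(\PP,\bar\PP)\le p_0/2 .
\end{equation}
Let $c_0=\inf f$. Adding an independent process with spectral density $f-c_0$ does not increase this distance. So it suffices to compare the density $c_0$ with the densities $c_0-h_i$. Let $D_i$ be the $n\times n$ Toeplitz matrix with symbol $h_i/c_0$. Its eigenvalues lie in $[0,1/2]$, and $\tr D_iD_j=c_0^{-2}n\int h_i(\Phi_n*h_j)$. Hence
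\[
\tr D_i^2\le Cn\int h_i^2\le C\theta^2\log(2k).
\]
For $i\ne j$, the bound $n\Phi_n(\mu)\le C\mu^{-2}$ gives $\tr D_iD_j\le Ck^2(\theta\rho/k)^2\le C\theta^2$. By Lemma \ref{chi},
\[
4\,\mathrm{TV}(\PP,\bar\PP)^2\le e^{C\theta^2}-1+(2k)^{C\theta^2}/p ,
\]
which proves \eqref{tv}.

Let $x_i=k^{-1/2}\mathbf e(\lambda_i)$, so that $|x_i^*\mathbf e(\lambda)|^2=\Phi_k(\lambda-\lambda_i)$. In $\Sigma x_i=\int\mathbf e(\mathbf e^*x_i)f$, the integral over $I$ has bounded norm because $f$ is bounded there. The rest has bounded norm because $\Vert\mathbf e\Vert\,|\mathbf e^*x_i|\le C$ outside $I$. Also $\Phi_k\ge ck$ on $[-2/k,2/k]$. Thus
\begin{equation}\label{sep}
\Vert\Sigma x_i\Vert\le C,\qquad x_i^*(\Sigma-\Sigma_i)x_i=\int\Phi_k(\lambda-\lambda_i)h_i(\lambda)\ge c\theta\rho .
\end{equation}
By \eqref{anti}, $x_i^*(\Sigma_i-\hS)x_i\ge0$ with $\PP_i$-probability at least $p_0$. On that event, \eqref{convex} and \eqref{sep} give $\Vert\hS^{-1}-\Sigma^{-1}\Vert\ge c\theta\rho$. This last event does not depend on $i$, so its $\bar\PP$-probability is at least $p_0$. By \eqref{tv}, and the case $k<k_0$ above, we have for every $k\le K_n$
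\begin{equation}\label{lowrho}
\PP(\Err\ge c\rho)\ge p_0/2 .
\end{equation}

\paragraph*{Third step}
Let $d\ge1/4$. Under H.2, $\int f1_{[0,y]}\sim c_dL(1/y)y^{1-2d}$ as $y\downarrow0$, with $c_d>0$ \citep[Proposition 1]{dm}. In particular $f$ is unbounded near $0$, and so $A(0)=0$.

Let $\one=\mathbf e(0)$ and $x=\Sigma^{-1}\one$. The Cauchy--Schwarz inequality and Lemma \ref{damp} give
\begin{equation}\label{blue}
x'\one\ge\frac{k^2}{\one'\Sigma\one}\ge ck^{1-2d-},\qquad\Vert x\Vert\le Ck^{1/2-2d+}.
\end{equation}
We also have $|x'\mathbf e(\lambda)-x'\one|\le k^{3/2}|\lambda|\,\Vert x\Vert$. Taking $s=C_0k^{1+}$ with $C_0$ large, we obtain
\begin{equation}\label{flat}
|x'\mathbf e(\lambda)|\ge ck^{1-2d-}\qquad\text{on }S_0=[-2/s,2/s].
\end{equation}
Hence $|x'\Delta x|_2\ge ck^{2-4d-}[f1_{S_0}]$. Since $\Vert\Sigma x\Vert^2=k$, \eqref{convex} and \eqref{anti} give
\begin{equation}\label{lowmem}
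\PP\big(\Err\ge ck^{1-4d-}[f1_{S_0}]\big)\ge p_0 .
\end{equation}

It remains to compare $[f1_{S_0}]$ with $v_N$. For each $t=2^is\le N$, $i\ge0$, cut $[1/t,2/t]$ into at most $2N/t$ intervals of length at most $1/N$. We have $\Phi_N\ge cN$ on $[-1/N,1/N]$. The Cauchy--Schwarz inequality then gives
\[
[f1_{S_0}]^2\ge c\sum_t\frac tN\Big(\int f1_{[1/t,2/t]}\Big)^2\ge\frac cN\sum_tL(t)^2t^{4d-1}\ge\frac cN\sum_{s\le j\le N}\sigma(j)^2 .
\]
The omitted lags satisfy $\sum_{|j|<s}\sigma(j)^2\le Cs^{4\beta-1}\log(2s)$. Therefore
\[
k^{1-4d}v_N\le Ck^{1-4d}[f1_{S_0}]+C\rho .
\]
With \eqref{lowrho} and \eqref{lowmem}, this proves the lower bound in \eqref{main}.
\end{proof}

The constants of Theorem \ref{th1} depend on the decay of the coefficients $a_j$. The next section shows that this cannot be avoided.

\section{The minimax risk of estimating the inverse covariance matrix}\label{minimax}

Fix $M\ge5$. Let $\mathcal W$ be the class of processes which satisfy H.P and
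\[
M^{-1}\le\sigma_\e^2\le M,\qquad\sum_{j\ge0}|a_j|\le M,\qquad|b_j|\le Mj^{d-1}\quad(j\ge1).
\]
Let $\mathcal G$ be the subclass in which, in addition, $|a_j|\le Mj^{-1-d}$ for $j\ge1$. For a class $\mathcal C$, define
\[
\mathcal M_{n,k}(\mathcal C)=\inf_{\widehat\Omega}\ \sup_{\mathcal C}\ \E\Vert\widehat\Omega-\Sigma^{-1}\Vert ,
\]
where the infimum is over all estimators based on $X_1,\ldots,X_n$.

\begin{thm}\label{th2}
The following hold for $n$ large enough, with constants depending only on $d$ and $M$.
\begin{itemize}
\item For $1\le k\le n^{1-2d}$,
\begin{equation}\label{rateW}
\mathcal M_{n,k}(\mathcal W)\asymp
\begin{cases}
k^{1/(2-4d)}\,n^{-1/2}&\text{if }d<1/4,\\
k\sqrt{\log(2n/k^2)/n}&\text{if }d=1/4,\\
k\,n^{2d-1}&\text{if }d>1/4.
\end{cases}
\end{equation}
\item For $1\le k\le(n/\log n)^{1/(1+2d)}$,
\begin{equation}\label{rateG}
\mathcal M_{n,k}(\mathcal G)\asymp\sqrt{\frac{k\log(2k)}n}+
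\begin{cases}
0&\text{if }d<1/4,\\
\sqrt{\log n/n}&\text{if }d=1/4,\\
k^{1-4d}\,n^{2d-1}&\text{if }d>1/4.
\end{cases}
\end{equation}
\end{itemize}
Both rates are attained by $\hS^{-1}$, computed with $K_n=k$ and replaced by $0$ when its norm exceeds $M^3+1$.
\end{thm}

\paragraph*{Remark}
For $d\ge1/4$ and $k$ in Godet's range, \eqref{rateW} is exactly \eqref{old}. For $d<1/4$, the exponent of $k$ in \eqref{old} can be lowered to $1/(2-4d)$ and no further. For every $d$, the matrices $\Sigma^{-1}$ of all orders $k\le K_n$ can be estimated consistently over $\mathcal W$, in the sense that $\max_{k\le K_n}\mathcal M_{n,k}(\mathcal W)\to0$, if and only if $K_n=\oo(n^{1-2d})$.

\begin{proof}
The right side of \eqref{rateW} has the order of $k\,\nu_d(k^{1/(1-2d)},n)$. That of \eqref{rateG} has the order of $\rho+k^{1-4d}\nu_d(k,n)$. We prove the upper bounds, construct a process with a hidden peak, perturb the peak, and deduce the lower bounds.

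\paragraph*{First step}
On $\mathcal W$ we have $\Vert\Sigma^{-1}\Vert\le M^3$. The error of the estimator in the statement is therefore at most $C\min(1,\Err)$.

The proof of \eqref{upper} did not use H.2. On $\mathcal G$ it applies with $\tau=0$ and uniform constants, and there $[f1_S]\le C\nu_d(k,N)$. This gives the upper bound in \eqref{rateG}.

On $\mathcal W$, let $s=k^{1/(1-2d)}$ and note that $k\nu_d(s,n)\ge c\sqrt{s/n}$. We may thus assume that $s\le N$. Take $S=\{f>s^{2d}\}$ and an integer $r\geq1$ with $2d(r+1)>1$. Since $\Lambda_k\le Ck$, we can take $\bar\kappa=Cks^{2d}=Cs$. Lemma \ref{level} gives
\[
\kappa_r^r\le Ck^{r+1}s^{2d(r+1)-1}=Cs^r,\qquad\int f1_S\le C/k,\qquad[f1_S]\le C\nu_d(s,N).
\]
By Lemma \ref{split}(b), $|W|_1\le C\sqrt{s/N}+Ck\nu_d(s,N)$. If $\Vert W\Vert\le1/2$, then $\Err\le2\Vert\Sigma^{-1}\Vert\Vert W\Vert$. So $\min(1,\Err)\le C\Vert W\Vert$ in all cases, and the upper bound in \eqref{rateW} follows.

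\paragraph*{Second step}
We shall perturb two processes with spectral densities of the form
\[
f(\lambda)=|1-e^{i\lambda}|^{-2d}\,|G(-e^{i\lambda})|^2 .
\]
Each comes with a frequency $\omega$, a scale $s\le n$ and the set $\mathcal T=\{2^is:\ i\ge0,\ 2^is\le n\}$.

For $\mathcal G$ we take $G=1$, $\omega=0$ and $s=C_0k$ as in \eqref{flat}. This is fractionally integrated noise. Its coefficients satisfy $\sum|a_j|=2$ and $\sum a_j=0$, and for $j\ge1$
\[
|a_j|=\frac dj\prod_{i=1}^{j-1}\Big(1-\frac di\Big)\le j^{-1-d},\qquad
b_j=\psi_j:=\prod_{i=1}^{j}\Big(1-\frac{1-d}i\Big)\le j^{d-1}.
\]

For $\mathcal W$ we take $\omega=\pi$, $s=k^{1/(1-2d)}$ and
\[
G(z)=\sum_{j\ge0}g_jz^j=1+\gamma\sum_{t\in\mathcal T}\frac{t^{d-1}}{1-(1-1/t)z},
\]
where $\gamma>0$ is a small constant depending on $d$. The real part of $G$ is at least $1$ on the closed unit disc. The process is therefore a causal and invertible FARIMA process, with innovation variance $g_0^2$. We have $1\le g_0\le1+C\gamma$, and $0<g_j\le\gamma\sum_tt^{d-1}e^{-j/t}\le C\gamma j^{d-1}$ for $j\ge1$.

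The sequence $(g_j)$ is the moment sequence of a measure on $[0,1]$, so it is log-convex. By the theorem of \citet{kaluza}, the reciprocal of a series with positive log-convex coefficients has non-positive coefficients after the first. Thus $g_0/G(z)=1-\sum_{j\ge1}c_jz^j$ with $c_j\ge0$, and $\sum c_j\le1$ because $G(1)>0$. It follows that $\sum|a_j|\le4$.

Next, $g_0b_j=\sum_{i=0}^j(-1)^ig_i\psi_{j-i}$, where $\psi_0=1$. The sequence $i\mapsto g_i\psi_{j-i}$ is log-convex, so it first decreases and then increases. Its alternating sum is therefore at most $g_0\psi_j+g_j$ in modulus. For $\gamma$ small we get $|b_j|\le2j^{d-1}$ and $1\le g_0^2\le2$. The peak at $\pi$ has small mass:
\begin{equation}\label{mass}
\int|G(e^{i\lambda})-1|^2\le\Big(\gamma\sum_{t\in\mathcal T}t^{d-1/2}\Big)^2\le Cs^{2d-1}=C/k .
\end{equation}

Both processes have the following two properties:
\begin{equation}\label{base}
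f(\lambda)\ge ct^{2d}\quad\text{if }t\in\mathcal T,\ |\lambda-\omega|\le2/t;\qquad\quad
\Lambda_n(\lambda)f(\lambda)\le Cn\quad\text{if }|\lambda|\ge1/n .
\end{equation}
Indeed, for the second process all the terms of $G(e^{i\lambda})$ lie in one quadrant, so
\[
|G(e^{i\lambda})|\asymp1+\sum_{t\in\mathcal T}\frac{t^d}{1+t|\lambda|}.
\]
This gives the first property, which is clear for the first process. It also gives $|G(e^{i\lambda})|\le C(1+n|\mu|)|G(e^{i(\lambda+\mu)})|$. In both cases, therefore, $f(\lambda)\le C(1+n|\mu|)^{2+2d}f(\lambda+\mu)$ for $|\lambda|\ge1/n$. The second property now follows from \eqref{christoffel}, since $2-2d>1$.

\paragraph*{Third step}
Write $\nu=\nu_d(s,n)$. Then $\sum_{t\in\mathcal T}t^{4d-1}\asymp n\nu^2$ and $\nu\ge cn^{2d-1}$. For a small constant $\theta>0$, put
\[
\theta_t=\frac{\theta\,t^{2d}}{n\nu},\qquad u(\lambda)=\sum_{t\in\mathcal T}\theta_t\,\varphi(t|\lambda-\omega|),\qquad\tilde f=fe^{-u}.
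\]
Using the first property in \eqref{base} for the last inequality, we have
\begin{equation}\label{three}
\sum_t\theta_t\le C\theta,\qquad n\int u^2\le C\theta^2,\qquad\int(f-\tilde f)\ge c\sum_t\theta_tt^{2d-1}\ge c\theta\nu .
\end{equation}

Let $\Gamma$ and $\tilde\Gamma$ be the covariance matrices of $(X_1,\ldots,X_n)$ under $f$ and $\tilde f$. Put $D=\Gamma^{-1/2}(\Gamma-\tilde\Gamma)\Gamma^{-1/2}$. The eigenvalues of $D$ lie in $[0,C\theta]$. Lemma \ref{jensen} with $r=2$, then \eqref{base} and \eqref{three}, give
\[
\tr D^2\le\int(1-e^{-u})^2\Lambda_nf\le C\theta^2 .
\]
By Lemma \ref{chi}, the two laws are at total variation distance at most $1/2$ for $\theta$ small.

We check that $\tilde f$ stays in the class. The function $u$ is smooth and vanishes near $0$, so $f-\tilde f$ is smooth and H.2 is preserved. Put $U(z)=\sum_{j\ge1}\hat u(j)z^j$. Passing from $f$ to $\tilde f$ multiplies the autoregressive series by $e^{U}$, the moving average series by $e^{-U}$, and $\sigma_\e^2$ by $e^{-\hat u(0)}$. The coefficients of $e^{\pm U}$ decrease faster than any power, so H.P is preserved.

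The Fourier coefficients of $\varphi(t|\lambda-\omega|)$ are $e^{ij\omega}t^{-1}\phi(j/t)$, for a fixed Schwartz function $\phi$. In the notation of Lemma \ref{algebra}, this gives $\Vert U\Vert_{(1)}\le C\theta$, and also $\Vert U\Vert_{(2)}\le C\theta$ when $\omega=0$. By that lemma, for $\theta$ small, $\tilde f$ belongs to $\mathcal W$, and to $\mathcal G$ when $\omega=0$.

The same reasoning applies to the densities $f_i$ of \eqref{dips}, built on fractionally integrated noise. There $|\hat u_i(j)|\le C\theta\rho k^{-1}(1+j/k)^{-2}$. Hence $\Vert U\Vert_{(3)}\le C\theta\rho k^d$, which is at most $C\theta$ when $k\le(n/\log n)^{1/(1+2d)}$. So the $f_i$ belong to $\mathcal G$ for $\theta$ small.

\paragraph*{Fourth step}
We use the standard reduction to testing. Suppose that a class contains $f$ and some alternatives whose inverse covariance matrices are all at distance at least $2r$ from $\Sigma^{-1}$. Suppose also that their average law is within $1/2$ of $\PP$ in total variation. Considering the event $\{\Vert\widehat\Omega-\Sigma^{-1}\Vert<r\}$, we see that the minimax risk is at least $r/4$.

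Let $\tilde\Sigma$ be the $k\times k$ covariance matrix under $\tilde f$. For $\mathcal W$, take $x=k^{-1/2}\mathbf e(\pi)$. On $|\lambda|\ge\pi/2$ we have $f\le C+C|G(-e^{i\lambda})-1|^2$. By \eqref{mass}, this range contributes to $\Sigma$ a matrix of bounded norm. On $|\lambda|<\pi/2$ we have $\Vert\mathbf e\Vert\,|\mathbf e^*x|\le C$. Hence $\Vert\Sigma x\Vert\le C$. The function $f-\tilde f$ is supported in $|\lambda-\pi|\le2/s\le2/k$, so \eqref{convex} and \eqref{three} give
\[
\Vert\tilde\Sigma^{-1}-\Sigma^{-1}\Vert\ge c\int\Phi_k(\lambda-\pi)(f-\tilde f)\ge c\theta\,k\,\nu_d(s,n).
\]
This proves \eqref{rateW}.

For $\mathcal G$, take $x=\Sigma^{-1}\one$. By \eqref{convex}, \eqref{flat} and \eqref{three},
\[
\Vert\tilde\Sigma^{-1}-\Sigma^{-1}\Vert\ge\frac1k\int|x'\mathbf e|^2(f-\tilde f)\ge c\theta k^{1-4d}\nu_d(C_0k,n)\ge c\theta k^{1-4d}\nu_d(k,n).
\]
Finally, \eqref{convex} and \eqref{sep} give $\Vert\Sigma_i^{-1}-\Sigma^{-1}\Vert\ge c\theta\rho$ for every $i$. With \eqref{tv}, this yields $\mathcal M_{n,k}(\mathcal G)\ge c\rho$ and completes the proof of \eqref{rateG}.
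\end{proof}

\section{Non-central limit theorem}\label{limit}

For $d>1/4$, the empirical autocovariances at finitely many lags share one and the same non-Gaussian limit variable \citep{hosking}. So $\Delta$ is asymptotically of rank one when $k$ is fixed. We show that the error of the inverse keeps this structure throughout the range where the memory term dominates.

Let $\mathcal R$ be the Rosenblatt variable of variance one with parameter $d$. Under H.2 with $d>1/4$, it is the limit in law of the normalised empirical variance $\Delta_{11}/(\sqrt2\,v_N)$ \citep{taqqu,dm}.

\begin{thm}\label{th3}
Assume H.P with $d\in\,]1/4,1/2[$, and that $K_n\le n^{1-\eta}$ for some $\eta>0$. Let $k=k_n\le K_n$ satisfy
\begin{equation}\label{cond3}
k^{8d-1}\log(2k)=\oo(n^{4d-1}),
\end{equation}
and put $x=\Sigma^{-1}\one$. Then $\Vert x\Vert^2\asymp k^{1-4d}$ and
\[
\frac{\Vert\hS^{-1}-\Sigma^{-1}+\Delta_{11}\,xx'\Vert}{v_N\Vert x\Vert^2}\xrightarrow[n\to\infty]{\PP}0 .
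\]
In particular, $\Err/(\sqrt2\,v_N\Vert x\Vert^2)$ converges in law to $|\mathcal R|$.
\end{thm}

\begin{proof}
The order of $\Vert x\Vert$ follows from \eqref{blue} with $\tau=0$ and from $\Vert x\Vert^2\ge(x'\one)^2/k$. Condition \eqref{cond3} says that $\rho=\oo(v_N\Vert x\Vert^2)$. It also implies that $k=\oo(n^{1/3})$.

Take $S=\{f>k^{2d}\}$. By \eqref{lin2}, \eqref{resolvent} and \eqref{rest}, we may replace $\hS^{-1}-\Sigma^{-1}$ by $-\Sigma^{-1}\Delta^Z\Sigma^{-1}$. By \eqref{bracket},
\[
|\Delta_{11}-\Delta^Z_{11}|_2^2\le4[f1_{S^c},f]\le Ck^{2d}/N .
\]
Since $\Vert x\Vert^2k^dN^{-1/2}\le C\rho$, we may also replace $\Delta_{11}$ by $\Delta^Z_{11}$.

Let $Q$ be the matrix whose first column is $x$ and whose other columns vanish, and let $P=\Sigma^{-1}-Q$. It remains to bound
\[
\Xi=\Sigma^{-1}\Delta^Z\Sigma^{-1}-\Delta^Z_{11}xx'=P\Delta^Z\Sigma^{-1}+Q\Delta^ZP' .
\]
We have $Q\mathbf e=x$, and $\Vert\Sigma^{-1}\mathbf e\Vert\le C\Vert x\Vert$ on $S$. Moreover $\Vert P\mathbf e(\lambda)\Vert=\Vert\Sigma^{-1}(\mathbf e(\lambda)-\one)\Vert\le Ck^{3/2}|\lambda|$. With $m=k^2+1$, it follows that on $S$
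\[
\Vert P\mathbf e(\lambda)\Vert^2\le C\Vert x\Vert^2\min(1,m^2\lambda^2)\le C\Vert x\Vert^2\big(1-\Phi_m(\lambda)/m\big).
\]
Put $g=(1-\Phi_m/m)f$. Inequality \eqref{frob} of the appendix gives $|\Xi|_2^2\le C\Vert x\Vert^4[g]\,v_N$.

The coefficient $\hat g(j)$ is $\sigma(j)$ minus a weighted average of the $\sigma(j+i)$ with $|i|<m$. Let $H=\sqrt{mN}$, so that $m=\oo(H)$ and $H=\oo(N)$. By H.2, $\hat g(j)=\oo(\sigma(j))$ uniformly for $|j|>H$. The other terms satisfy $\sum_{|j|\le H}\hat g(j)^2\le CH^{4d-1}=\oo(N^{4d-1})$. Hence $[g]=\oo(v_N)$, and $|\Xi|_2=\oo(v_N\Vert x\Vert^2)$.
\end{proof}

\paragraph*{Remark 1}
Up to normalisation, $x$ is the vector of weights of the best linear unbiased estimator of a mean from $k$ observations. In the range \eqref{cond3}, the leading error of the empirical inverse lies entirely in this direction. If $k^{8d-1}\log(2k)/n^{4d-1}$ is unbounded, \eqref{lowrho} shows that $\Err/(v_N\Vert x\Vert^2)$ is not even tight.

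\paragraph*{Remark 2}
Our results concern Theorem 1 of \citet{godet}. We make no claim about the best range of orders in her theorems on the prediction error. When H.P fails, we do not know whether the factors $k^{\pm\delta}$ in \eqref{main} can be replaced by a single slowly varying function.

\section{Appendix}

\subsection{Preliminary lemmas}

\begin{lm}\label{level}
Let $0<\beta<1/2$. Assume that $\sigma_\e^2\le M$ and $|b_j|\le Mj^{\beta-1}$ for $j\ge1$. For $J\ge1$, let $S=\{f>J^{2\beta}\}$. Then
\[
\int f1_S\le CJ^{2\beta-1},\qquad\int f^p1_{S^c}\le C_pJ^{2\beta p-1}\quad\text{if }2\beta p>1 .
\]
If $J\le N$, then $[f1_S]\le C\nu_\beta(J,N)$.
\end{lm}

\begin{proof}
We have $f=\sigma_\e^2|\sum b_je^{ij\lambda}|^2$. The first bound is clear when $J$ is bounded. For $c$ small and $J$ large, $\sigma_\e\sum_{j\le cJ}|b_j|\le J^\beta/2$. On $S$ we then have $f\le4\sigma_\e^2|\sum_{j>cJ}b_je^{ij\lambda}|^2$, and Parseval's identity gives the first bound.

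Consequently, for $t\ge1$ and $p\ge1$, the integral of $f^p$ over $\{t^{2\beta}<f\le(2t)^{2\beta}\}$ is at most $C_pt^{2\beta p-1}$. Summing over dyadic $t\le J$ gives the second bound.

For the last bound, write $f1_S=g+h$, where $h=f1_{\{f>N^{2\beta}\}}$. By \eqref{bracket} and the same dyadic sum, $[g]^2\le N^{-1}\int g^2\le C\nu_\beta(J,N)^2$. Also $[h]\le\int h\le CN^{2\beta-1}\le C\nu_\beta(J,N)$.
\end{proof}

\begin{lm}\label{jensen}
Let $F$ be an integrable function whose values are positive semi-definite Hermitian matrices. Let $g\ge0$ be bounded and let $r\ge1$. Then
\[
\tr\Big[\Big(\int gF\Big)^r\Big]\le\Big\Vert\int F\Big\Vert^{r-1}\int g^r\tr F .
\]
\end{lm}

\begin{proof}
For a unit vector $y$, H\"older's inequality gives $(\int g\,y^*Fy)^r\le(\int y^*Fy)^{r-1}\int g^ry^*Fy$. Sum over an orthonormal basis of eigenvectors of $\int gF$.
\end{proof}

\begin{lm}\label{chi}
Let $\PP=\mathcal N(0,\Gamma)$ with $\Gamma$ positive definite. For $1\le i\le p$, let $\PP_i=\mathcal N(0,\Gamma^{1/2}(I-D_i)\Gamma^{1/2})$, where $D_i$ is symmetric with eigenvalues in $[0,1/2]$. Then
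\[
4\,\mathrm{TV}\Big(\PP,\frac1p\sum_i\PP_i\Big)^2\le\frac1{p^2}\sum_{i,j}\exp(\tr D_iD_j)-1 .
\]
\end{lm}

\begin{proof}
The left side is at most the chi-squared divergence of the mixture from $\PP$. A Gaussian integration gives
\[
\E\Big[\frac{\mathrm d\PP_i}{\mathrm d\PP}\frac{\mathrm d\PP_j}{\mathrm d\PP}\Big]=\det(I-D_iD_j)^{-1/2}.
\]
The eigenvalues of $D_iD_j$ lie in $[0,1/4]$, and $(1-y)^{-1/2}\le e^y$ on this interval.
\end{proof}

We identify a power series with its sequence of coefficients $g=(g_j)_{j\ge0}$, and put
\begin{gather*}
\Vert g\Vert_{(1)}=\sum_j|g_j|+\sup_jj|g_j|,\qquad
\Vert g\Vert_{(2)}=\Vert g\Vert_{(1)}+\sup_{j\ge1}j^2|g_j-g_{j-1}|,\\
\Vert g\Vert_{(3)}=\sup_j(1+j)^{1+d}|g_j| .
\end{gather*}

\begin{lm}\label{algebra}
Let $\Vert U\Vert_{(l)}\le\theta\le1$ for some $l\in\{1,2,3\}$, and let $g=e^{\pm U}-1$.
\begin{itemize}
\item We have $\sum|g_j|\le C\theta$. If $|b_j|\le C(1+j)^{d-1}$, then $|(b*g)_j|\le C\theta j^{d-1}$ for $j\ge1$.
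\item Assume that $|a_j|\le C(1+j)^{-1-d}$. If $l=3$, or if $l=2$ and $\sum a_j=0$, then $|(a*g)_j|\le C\theta j^{-1-d}$ for $j\ge1$.
\end{itemize}
\end{lm}

\begin{proof}
Each norm satisfies $\Vert g*h\Vert\le C\Vert g\Vert\Vert h\Vert$. This is seen by cutting the sum $(g*h)_j$ at $m=\lfloor j/2\rfloor$. For $l=2$ one also uses the identity
\[
\nabla(g*h)_j=\sum_{i<m}g_i\nabla h_{j-i}+\sum_{i<j-m}h_i\nabla g_{j-i}+g_mh_{j-m},
\]
where $\nabla g_j=g_j-g_{j-1}$. The exponential series then gives $\Vert g\Vert_{(l)}\le C\theta$. In all three cases, therefore, $\Vert g\Vert_{(1)}\le C\theta$. It follows that
\[
|(b*g)_j|\le Cj^{d-1}\sum_{i\le j/2}|g_i|+\frac{C\theta}j\sum_{i\le j/2}|b_i|\le C\theta j^{d-1}.
\]
For $l=3$, the second assertion is the product inequality. For $l=2$, write
\[
(a*g)_j=\sum_{i\le j/2}a_i(g_{j-i}-g_j)-g_j\sum_{i>j/2}a_i+\sum_{j/2<i\le j}a_ig_{j-i}.
\]
In the first sum $|g_{j-i}-g_j|\le C\theta i/j^2$. So each of the three terms is $\OO(\theta j^{-1-d})$.
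\end{proof}

\subsection{Proof of Lemma \ref{split}}\label{proofsplit}

We use three known results.
\begin{enumerate}
\item If $T$ is a polynomial of degree at most two in Gaussian variables, with coefficients in a normed space, then $|T|_q\le C_q|T|_1$ \citep[Section 3.2]{dlpg}. It is therefore enough to treat $q=2$.
\item If $T$ is a real matrix with centred, jointly Gaussian entries and $r\ge1$ is an integer, then
\begin{equation}\label{nck}
\E\tr[(TT')^r]\le(Cr)^r\big(\tr[(\E TT')^r]+\tr[(\E T'T)^r]\big).
\end{equation}
This is the non-commutative Khintchine inequality \citep[Section 9.8]{pisier}.
\item Let $T=\sum_j\xi_jT_j$, where the $\xi_j$ are independent standard Gaussian variables and the $T_j$ have at most $m$ rows and columns. Put $v=\sup_{\Vert z\Vert=1}\Vert\sum_jz_jT_j\Vert_E$. Then
\begin{equation}\label{free}
\E\Vert T\Vert^2\le C\big(\Vert\E TT'\Vert+\Vert\E T'T\Vert+v^2\log^3(2m)\big).
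\end{equation}
This is inequality (1.11) and Remark 2.6 of \citet{bbvh}, combined with item 1.
\end{enumerate}

For a stationary vector process $(U_t)$, let $\bU$ be the matrix with columns $U_1,\ldots,U_N$. A tilde denotes an independent copy. If $\bU$ is centred Gaussian, then $\bU_\pm=(\bU\pm\tilde\bU)/\sqrt2$ are independent copies of $\bU$, and
\[
\bU\bU'-\tilde\bU\tilde\bU'=\bU_+\bU_-'+\bU_-\bU_+' .
\]
Jensen's inequality then gives, for either matrix norm and all real matrices $P,Q$,
\begin{equation}\label{decouple}
\E\Vert P(\bU\bU'-\E\bU\bU')Q'\Vert^2\le4\,\E\Vert P\bU\tilde\bU'Q'\Vert^2 .
\end{equation}

\subparagraph*{Study of the terms containing $Z$}
Let $(U_t)$ and $(V_t)$ be independent and centred, and let $g$ and $h$ be the traces of their spectral density matrices. Then
\begin{equation}\label{cross}
\E\Vert N^{-1}\bU\bV'\Vert_E^2=N^{-2}\sum_{s,t}\E(U_s'U_t)\,\E(V_s'V_t)=[g,h].
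\end{equation}
For $P\mathbf Z_t(k)$ this trace is $\Vert P\mathbf e\Vert^2f1_S$. With \eqref{decouple}, we obtain for all real $P,Q$
\begin{equation}\label{frob}
\E\Vert P\Delta^ZQ'\Vert_E^2\le4\big[\Vert P\mathbf e\Vert^2f1_S,\ \Vert Q\mathbf e\Vert^2f1_S\big],
\end{equation}
which proves \eqref{split2}.

Next, $\Delta-\Delta^Z=\Delta^Y+N^{-1}(\mathbf Y\mathbf Z'+\mathbf Z\mathbf Y')$, where $\mathbf Y$ and $\mathbf Z$ have the $N$ columns $\mathbf Y_t(k)$ and $\mathbf Z_t(k)$. For $P\in\{\Sigma^{-1/2},\Sigma^{-1}\}$ we have $\Vert P\Sigma^{1/2}\Vert\le C$, and so $\Vert P\mathbf e\Vert^2f1_{S^c}\le C\bar\kappa$. By \eqref{cross} and \eqref{bracket}, the two cross terms give the last term of \eqref{split1}.

\subparagraph*{Study of the term $\Delta^Y$}
Let $U_t=\Sigma^{-1/2}\mathbf Y_t(k)$. Its spectral density matrix $F$ satisfies $\Vert\int F\Vert\le1$ and $\tr F=\kappa$. We must show that $w_0=N^{-1}|\bU\bU'-\E\bU\bU'|_2$ is at most $Cw$. Following \citet{rudelson}, we derive an inequality with $w_0$ on both sides.

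Put $\widehat U(\lambda)=\sum_{t=1}^NU_te^{it\lambda}$ and $\Pi=\Vert\widehat U\Vert^2$. Then
\[
\int\widehat U\widehat U^*=\bU\bU',\qquad\E\Vert\bU\bU'\Vert\le N(1+w_0),\qquad\E\Pi=N\,\Phi_N*\kappa .
\]
Given $\bU$, the matrix $T=\bU\tilde\bU'$ is Gaussian, with
\[
V_1=\E(TT'\mid\bU)=\int\kappa\,\widehat U\widehat U^*,\qquad V_2=\E(T'T\mid\bU)=\int\Pi F .
\]
By \eqref{decouple} and \eqref{nck},
\begin{equation}\label{self}
N^2w_0^2\le Cr\big\{\E(\tr V_1^r)^{1/r}+\E(\tr V_2^r)^{1/r}\big\}.
\end{equation}

\emph{Case (b).} Lemma \ref{jensen} gives $\tr V_1^r\le\Vert\bU\bU'\Vert^{r-1}\int\kappa^r\Pi$ and $\tr V_2^r\le\int\kappa\Pi^r$. We have $\E\Pi^r\le C_r(\E\Pi)^r$, and convolution with $\Phi_N$ is a contraction of $L^{r+1}$. H\"older's inequality therefore gives
\[
\E(\tr V_1^r)^{1/r}\le N(1+w_0)\kappa_r,\qquad\E(\tr V_2^r)^{1/r}\le C_rN\kappa_r .
\]
Hence $w_0^2\le C_r(1+w_0)\kappa_r/N$, and so $w_0\le C_rw$.

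\emph{Case (a).} Take $r=\lceil\log(2k)\rceil$ in \eqref{self}, so that $(\tr V_i^r)^{1/r}\le e\Vert V_i\Vert$. Clearly $\E\Vert V_1\Vert\le N\bar\kappa(1+w_0)$. It suffices to prove that
\begin{equation}\label{V2}
\E\Vert V_2\Vert\le CN\bar\kappa ,
\end{equation}
for then $w_0^2\le C(1+w_0)w^2$, where $w$ is bounded.

Write $\bU=\sum_{i=1}^{kN}\xi_iM_i$, with deterministic $M_i$ and independent standard Gaussian $\xi_i$. The covariance matrix of the entries of $\bU$ is block Toeplitz with symbol $F$, and $\E\bU'\bU$ is Toeplitz with symbol $\kappa$. Both have norm at most $\bar\kappa$. Thus, for every vector $z$ and every matrix $H$,
\begin{equation}\label{frames}
\Big\Vert\sum_iz_iM_i\Big\Vert_E^2\le\bar\kappa\Vert z\Vert^2,\qquad
\sum_i(\tr M_i'H)^2\le\bar\kappa\Vert H\Vert_E^2,\qquad
\Big\Vert\sum_iM_i'M_i\Big\Vert\le\bar\kappa .
\end{equation}

We have $V_2=\Psi\Psi'$, where $\Psi=(M_1\bU',\ldots,M_{kN}\bU')$ is a $k\times k^2N$ Gaussian matrix. We bound the three quantities in \eqref{free} for $\Psi$. First, $\Vert\E\Psi\Psi'\Vert=\Vert\int(\E\Pi)F\Vert\le N\bar\kappa$. Second, for a unit vector $z$ and $H=\sum_jz_jM_j$,
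\[
\sum_i\Vert M_iH'\Vert_E^2\le\bar\kappa\Vert H\Vert_E^2\le\bar\kappa^2,
\]
so $v\le\bar\kappa$. Third, let $y=(y_i)$ be a unit vector with blocks $y_i\in\mathbb R^k$, and let $M_{i,a}$ be the $a$-th row of $M_i$. By \eqref{frames},
\begin{align*}
\E\Vert\Psi y\Vert^2&=\sum_{a=1}^k\sum_j\Big(\tr M_j'\sum_iy_iM_{i,a}\Big)^2
\le\bar\kappa\sum_{a=1}^k\Big\Vert\sum_iy_iM_{i,a}\Big\Vert_E^2\\
&=\bar\kappa\sum_{b=1}^k\Big\Vert\sum_iy_{i,b}M_i\Big\Vert_E^2\le\bar\kappa^2 .
\end{align*}
So $\Vert\E\Psi'\Psi\Vert\le\bar\kappa^2$. Now \eqref{free} gives $\E\Vert V_2\Vert\le C(N\bar\kappa+\bar\kappa^2\log^3(2N))$. Under the condition of case (a), this is \eqref{V2}. \qed

\end{document}
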